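# Two-sample Kolmogorov–Smirnov statistics: the significance probability for arbitrary sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Since Hodges (1958), the error in Smirnov's approximation to the null law of the two-sample Kolmogorov–Smirnov statistics has been known to depend erratically on the sample sizes. We determine its leading term for all $m$ and $n$. For both the one-sided and the two-sided statistic, the remainder is at most an absolute constant times $1/\min(m,n)$. The correction consists of a sawtooth average and a function of $m/(m+n)$ with a cusp at every rational number. We also give a tail formula whose relative error is uniformly small from the central range into the large deviation range. The results explain the special role of $m=n$ in the exponential bounds of Wei and Dudley (2012) and Greene and Wellner (2016).

## 1. Introduction: Hodges' problem

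Suppose that $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are independent observations from one continuous distribution, with empirical distribution functions $\mathbb F_m$ and $\mathbb G_n$. We write
$$N=m+n,\qquad p=m/N,\qquad q=n/N,\qquad \nu=mn/N,$$
$$D^+_{m,n}=\sqrt\nu\,\sup(\mathbb F_m-\mathbb G_n),\qquad D_{m,n}=\sqrt\nu\,\sup|\mathbb F_m-\mathbb G_n|.$$
Thus $\nu$ lies between $(m\wedge n)/2$ and $m\wedge n$. Smirnov (1939) showed that as $\nu\to\infty$ the two statistics have the limiting distribution functions
$$L^+(t)=1-e^{-2t^2},\qquad L(t)=\sum_{j\in\mathbb Z}(-1)^je^{-2j^2t^2}.$$

The approach to these limits depends on the arithmetic of $m$ and $n$. Greene and Wellner (2016), Theorem 3, prove an adjusted exponential bound for $m=n$. They also show that $P(D^+_{n,n}\ge t)>e^{-2t^2}$ at the attainable values $0<t<1$, so the one-sample inequality of Massart (1990) does not carry over. Wei and Dudley (2012) find that the two-sided bound $2e^{-2t^2}$ fails for $m=n<458$ but holds for $m<n$, $4\le n\le200$. In their computations it comes closest to failing on lines such as $n=2m$, $n=3m/2$ and $n=m+1$.

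Behind these observations lies an old question: *what is the term of order $\nu^{-1/2}$ for general $m$ and $n$?* Korolyuk (1955) proposed a smooth term. Hodges (1958) showed from the case $m=n+1$ that the true term can oscillate. For $m\ge n$ he suggested the approximation
$$P(D^+_{m,n}\ge t)\approx\exp\Big(-2t^2-\frac{2t}{3}\,\frac{m+2n}{\sqrt{mnN}}\Big),\tag{1.1}$$
which is still used in software such as SciPy.

Rigorous expansions are due to Kemperman (1959) for $m=n$ and to Borovkov (1962) for a fixed rational ratio $m/n$. For random walks there are the corrected diffusion approximations of Siegmund (1979) and Siegmund and Yuh (1982), and the recent expansions of Denisov, Tarasov and Wachtel (2024) and Nicodème (2025). These concern a fixed step law, either strongly nonlattice or supported on a fixed lattice. The walk needed here has steps $q$ and $-p$, with span $\gcd(m,n)/N$, and it passes through all the intermediate regimes. To our knowledge no expansion uniform in $m$ and $n$ has been given.

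Two quantities enter the answer. Write $\{y\}$ for the fractional part of $y$, and for $t>0$ put
$$x=t\sqrt\nu,\qquad r_k=\lceil x+kp\rceil-(x+kp)=\{-x-kp\},\tag{1.2}$$
$$\rho(p)=\sum_{k\ge1}\Big[\sqrt{\frac{2pq}{\pi}}\big(\sqrt k-\sqrt{k-1}\big)-\binom{k-1}{\lfloor kp\rfloor}p^{\lfloor kp\rfloor+1}q^{k-\lfloor kp\rfloor}\Big].\tag{1.3}$$
Theorem 1 shows that the correction is $\nu^{-1/2}(\rho(p)+\Omega)$ times the limiting density, where $\Omega$ is an explicit average of the numbers $r_k-\frac12$. The remainder is $O(1/\nu)$ uniformly in $m$, $n$ and $t$. Theorem 2 gives $P(D^+_{m,n}\ge t)$ with *relative* error $O(t/\nu)$ for $1\le t\le d_0\sqrt\nu$, for any $d_0<1$. In Section 5 we compare these results with (1.1) and with the case $m=n$.

## 2. Finite sampling and random walk connections

Let $S_k=\xi_1+\dots+\xi_k$, where the $\xi_i$ are independent with $P(\xi_i=q)=p$ and $P(\xi_i=-p)=q$. Put
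$$\sigma^2=pq,\qquad\kappa=q-p,\qquad v_k=k\sigma^2.$$
Then $S_k\in\mathbb Z-kp=\mathbb Z+kq$. Interchanging $p$ and $q$ turns $S$ into $-S$.

Reading the pooled sample in increasing order amounts to emptying an urn with $m$ ones and $n$ zeros. The number of ones in the first $k$ draws, minus $kp$, is the value of $\nu(\mathbb F_m-\mathbb G_n)$ at the $k$th order statistic. Hence $\sqrt\nu D^+_{m,n}$ and $\sqrt\nu D_{m,n}$ have the laws of $\max_{k\le N}S_k$ and $\max_{k\le N}|S_k|$ given $S_N=0$. By Stirling's formula,
$$P(S_N=0)=(2\pi\nu)^{-1/2}e^{O(1/\nu)}.\tag{2.1}$$
In Sections 2 and 3, the positive constants $C,c$ and the constants in $O(\cdot)$ are absolute unless we say otherwise. The rest of this section holds for every real $p\in(0,1)$.

Write $\log Ee^{\theta\xi_1}=\Lambda(\theta)=\sigma^2\ell(\theta)$. Then
$$\ell'(\theta)=\frac{e^\theta-1}{q+pe^\theta},\qquad \ell(\theta)=\frac{\theta^2}2+\frac{\kappa\theta^3}6+O(|\theta|^4)\quad(\theta\in\mathbb C,\ |\theta|\le\tfrac12).\tag{2.2}$$
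Define the ladder variables
$$T_+=\min\{k\ge1:S_k>0\},\qquad T_-=\min\{k\ge1:S_k\le0\},\qquad H_\pm=|S_{T_\pm}|.$$
We use the following classical identities (Feller (1971), Chapters XII and XVIII). For $|z|<1$ and $\theta>0$,
$$\frac{E[H_\pm z^{T_\pm}e^{i\alpha H_\pm}]}{1-E[z^{T_\pm}e^{i\alpha H_\pm}]}=\sum_{k\ge1}\frac{z^k}kE[(\pm S_k)^+e^{\pm i\alpha S_k}],\tag{2.3}$$
$$(1-Ez^{T_+})(1-Ez^{T_-})=1-z,\qquad EH_+\,EH_-=\sigma^2/2,\tag{2.4}$$
$$E\exp(\theta H_\pm-\Lambda(\pm\theta)T_\pm)=1.\tag{2.5}$$
The first is the logarithmic derivative of the Baxter–Spitzer identity and also holds for walks with drift. Since $H_+\le q$ and $H_-\le p$, (2.4) gives $EH_+\ge q/2$.

For an open interval $I$ and $a\in I$, let $\tau_a=\min\{k:a+S_k\notin I\}$, and let $\operatorname{dist}(a)$ be the distance from $a$ to $I^c$. The following estimates are of a standard kind, but we need them uniformly in $p$.

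**Lemma 1.**

(a) *Among any $M$ consecutive integers $k$, at most $Mq+1$ are such that $\mathbb Z+kq$ meets a given half-open interval of length $q$.*

(b) *For $z\ge0$, $P(\max_{j\le k}S_j\le z)\le C(1+z)(1+v_k)^{-1/2}$.*

(c) *For $a,b\in I$,*
$$P(\tau_a>k,\ a+S_k=b)\le C(1+\operatorname{dist}(a))(1+\operatorname{dist}(b))(1+v_k)^{-3/2}.$$

(d) *If $\operatorname{dist}(a)\le1$, then $P(v\le\sigma^2\tau_a\le v+1)\le C(1+v)^{-3/2}$ for $v\ge0$.*

**Proof.** (a) The translates of the interval by $-kq$ tile an interval of length $Mq$.

(b) We may assume that $M=\sqrt{v_k}\ge1+z$. Let $\tau$ be the exit time from $[-M,z]$. Optional stopping gives $P(S_\tau<-M)\le(1+z)/M$ and $\sigma^2E\tau=ES_\tau^2\le(1+z)(1+M)$. Now bound $P(\tau>k)$ by Markov's inequality.

(c) The characteristic function $\varphi$ of $\xi_1$ satisfies $|\varphi(\alpha)|^2=1-4\sigma^2\sin^2(\alpha/2)$. So $\sup_yP(S_k=y)\le C(1+v_k)^{-1/2}$. Split the path into thirds. Apply (b) to the first third and to the reversed last third, and the preceding bound to the middle third.

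(d) An upward exit requires an upward step, of probability $p$, from a half-open interval of length $q$ at the top of $I$. Apply (c), and (a) with $M\le\sigma^{-2}+1$. Downward exits are symmetric. ∎

Part (b) gives the first bound below. The second follows because $T_+>1$ requires a first step of probability $q$:
$$E\min(\sigma^2T_\pm,M)\le C\sqrt M\quad(M>0),\qquad E\min(\sigma^2T_+,M)\le Cq\sqrt M\quad(M\ge1).\tag{2.6}$$

Next we interpolate the binomial probabilities. Fix a smooth even function $\chi$, equal to 1 on $[-\pi/2,\pi/2]$ and supported in $[-3\pi/2,3\pi/2]$, with $\sum_j\chi(\alpha+2\pi j)=1$. Put
$$u_j(y)=\frac1{2\pi}\int\chi(\alpha)\varphi(\alpha)^je^{-i\alpha y}\,d\alpha,\qquad y\in\mathbb R.$$
Then $u_j(y)=P(S_j=y)$ for $y\in\mathbb Z-jp$, and $u_{j+1}(y)=Eu_j(y-\xi_1)$ for all real $y$. Also $u_0$ is a fixed Schwartz function. Let $g_v$ be the $N(0,v)$ density, with $g_0=0$ away from the origin.

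**Lemma 2.** *Let $v=v_j$ and $\mathcal E_j=u_j-g_v+\kappa vg_v'''/6$. Then $|\mathcal E_j(y)|\le C|y|^{-3}$ for $|y|\ge1$. If $v\ge\frac12$, then $|\widehat{\mathcal E}_j(\alpha)|\le Cv^{-1}e^{-cv\alpha^2}$, and hence $|\mathcal E_j|\le Cv^{-3/2}$.*

**Proof.** Let $v\ge\frac12$. We have
$$\widehat{\mathcal E}_j=\chi\varphi^j-e^{-v\alpha^2/2}(1-i\kappa v\alpha^3/6).$$
Fix a small $\alpha_0>0$. By (2.2), the analytic continuation of this function from a neighbourhood of 0 is $O(v^{-1}e^{-cv|\alpha|^2})$ for $|\alpha|\le2\alpha_0$, $|\operatorname{Im}\alpha|\le\alpha_0/\sqrt{2v}$. By Cauchy's estimate its third derivative is $O(v^{1/2}e^{-cv\alpha^2})$ on $[-\alpha_0,\alpha_0]$.

For real $|\alpha|>\alpha_0$ both bounds hold for each of the two terms separately. This follows from the formula for $|\varphi|^2$ and from $|\varphi^{(i)}|\le2\sigma^2$ for $i\ge1$. So $\int|\widehat{\mathcal E}_j'''|\le C$, and three integrations by parts give the first claim.

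If $v<\frac12$, then $\int|(\chi\varphi^j)'''|\le C$, and the Gaussian terms are $O(|y|^{-3})$ for $|y|\ge1$. ∎

The last lemma identifies $\rho$. Formulas of this type go back to Lai (1976).

**Lemma 3.** *The series (1.3) converges locally uniformly on $(0,1)$. Moreover $\rho(p)=\rho(q)$, and*
$$\frac{EH_+^2}{2EH_+}=\rho(p)+\frac\kappa6.$$

**Proof.** By de Moivre's formula for the binomial mean deviation, the binomial term in (1.3) is $c_k=ES_k^+/k$. This is symmetric in $p$ and $q$. It also equals $\sigma^2u_{k-1}(y)$ for some $|y|\le1$. So Lemma 2 gives
$$c_k=\sigma(2\pi k)^{-1/2}+O(k^{-3/2})\quad\text{locally uniformly in }p,\tag{2.7}$$
which proves convergence.

Fix $p$, let $\theta\downarrow0$, and put $\lambda=\Lambda(\theta)$. By (2.3) and (2.5),
$$\sum_kc_ke^{-\lambda k}=\frac{E[H_+e^{-\lambda T_+}]}{E[(e^{\theta H_+}-1)e^{-\lambda T_+}]}=\frac1\theta-\frac{EH_+^2}{2EH_+}+o(1).$$
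The corresponding sum of the square-root terms in (1.3) is $\sigma/\sqrt{2\lambda}+o(1)=1/\theta-\kappa/6+o(1)$. Subtract, and apply Abel's theorem. ∎

## 3. An expansion for $D^+_{m,n}$ and $D_{m,n}$ for all $m$ and $n$

For $v>0$ let
$$f_t^+(v)=\frac tv\,g_v(t),\qquad f_t(v)=\sum_{j\ge0}(-1)^jf^+_{(2j+1)t}(v),$$
and let both functions vanish for $v\le0$. They are the densities of the time at which Brownian motion leaves $(-\infty,t)$, respectively $(-t,t)$, through the point $t$. In particular $0\le f_t\le f_t^+$. Since $f_a^+*f_b^+=f^+_{a+b}$, the functions
$$h_t^+(s)=\frac{2\sqrt{2\pi}\,f_t^+(s)f_t^+(1-s)}{(L^+)'(t)},\qquad h_t(s)=\frac{4\sqrt{2\pi}\,f_t(s)f_t(1-s)}{L'(t)}$$
are probability densities on $(0,1)$. With $r_k$ as in (1.2), define
$$\Omega^+_{m,n}(t)=\frac1N\sum_{k=1}^{N-1}h_t^+\Big(\frac kN\Big)\Big(r_k-\frac12\Big),\qquad\Omega_{m,n}(t)=\frac1N\sum_{k=1}^{N-1}h_t\Big(\frac kN\Big)\Big(r_k-\frac12\Big).$$

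**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $m,n\ge1$ and all $t>0$.*

A. *For the one-sided statistic,*
$$\Big|P(D^+_{m,n}\ge t)-e^{-2t^2}\Big(1-\frac{4t}{\sqrt\nu}\big(\rho(p)+\Omega^+_{m,n}(t)\big)\Big)\Big|\le\frac C\nu.$$

B. *For the two-sided statistic,*
$$\Big|P(D_{m,n}<t)-L(t)-\frac{L'(t)}{\sqrt\nu}\big(\rho(p)+\Omega_{m,n}(t)\big)\Big|\le\frac C\nu.$$

The order of the remainder is optimal; see Section 5.2. Steps 1 and 2 of the proof use the method of images to obtain a local theorem for the exit time. That theorem involves the whole law of $H_+$, evaluated at the points $r_k$. Step 3 removes this dependence by an exact telescoping identity, which is why no Diophantine condition on $p$ is needed.

**Proof.** Suppose first that $x<2$. The probability that either statistic is less than $t$ is $O(1/\nu)$, by Lemma 1(c) and (2.1). Also $L\le L^+\le2t^2$, $L'\le2(L^+)'\le8t$ and $|\rho|\le1$. The terms containing $\Omega^+$ or $\Omega$ are at most
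$$C\sqrt\nu\,\sigma^2\sum_kf_x^+(v_k)f_x^+(\nu-v_k)\le\frac{Cx}\nu\sum_kf^+_{x/\sigma}(k)\le\frac{C}\nu.$$
So both claims hold in this case.

Now let $x\ge2$. We treat the two parts together, with the notation
$$\begin{aligned}
&\text{A:}&&I=(-\infty,x),&&\mathcal Ru(s)=u(s)-u(s-2x),&&f=f_x^+;\\
&\text{B:}&&I=(-x,x),&&\mathcal Ru(s)=\textstyle\sum_{j\in\mathbb Z}(-1)^ju(s-2jx),&&f=f_x.
\end{aligned}$$
Put
$$W_j=\mathcal R[u_j(-\,\cdot)],\qquad G_v=\mathcal Rg_v,\qquad\tilde f(v)=vf'(v),\qquad\epsilon(v)=(x^2+v)^{-3/2}.$$
We will often use $\sum_{i\ge0}\epsilon(i)\le C/x$.

*Step 1: the image function.* For $s$ within distance 1 of $\partial I$, for $1\le i\le5$, and with $v=v_j$ in the second inequality,
$$|G_v^{(i)}(s)|\le Cx(x^2+v)^{-(i+2)/2},\qquad\Big|W_j(s)-G_v(s)-\frac{\kappa v}6G_v'''(s)\Big|\le C\epsilon(v).\tag{3.1}$$
For $v\le x^2$, sum the bounds $|g_v^{(i)}(y)|\le C|y|^{-i-1}$ and $|\mathcal E_j(y)|\le C|y|^{-3}$ over the images. For larger $v$ it suffices to show that, for $v\ge\frac12$ and *all* $s$, the two left sides are $O(xv^{-(i+2)/2})$ and $O(v^{-3/2})$. In case A this follows from the mean value theorem and Lemma 2. In case B, Poisson summation gives
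$$|\mathcal Ru|\le(2x)^{-1}\sum|\hat u(\alpha)|,$$
where the sum is over the odd multiples $\alpha$ of $\pi/(2x)$. Every such $\alpha$ satisfies $x|\alpha|\ge1$. The two bounds now follow from Lemma 2 and comparison with an integral.

We have $G_v(x)=0$ and $G_v'(x)=-2f(v)$. By the heat equation, $G_v'''(x)=-4f'(v)$ and $G_v^{(5)}(x)=-8f''(v)$. Thus (3.1) yields
$$|\psi(v)|+(x^2+v)|\psi'(v)|\le Cx\epsilon(v)\qquad(\psi=f\text{ or }\tilde f),\tag{3.2}$$
$$W_j(x+s)=-2sf(v_j)-\tfrac23\kappa\tilde f(v_j)+O(\epsilon(v_j))\qquad(|s|\le1).\tag{3.3}$$
In case B the same formula, with $-\kappa$ in place of $\kappa$, holds for $W_j(-x-s)$.

Let $a\in I\cap(\mathbb Z+kp)$ with $\operatorname{dist}(a)\le x$, and put $Q_k(a)=P(\tau_a>k,\ a+S_k=0)$. The process $W_{k-j}(a+S_j)$, $0\le j\le k$, is a martingale. For integers $b\in I$,
$$|W_0(b)-1\{b=0\}|\le C(x+\operatorname{dist}(b))^{-6}.$$
Optional stopping and Lemma 1(c) therefore give
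$$Q_k(a)=W_k(a)-E[W_{k-\tau_a}(a+S_{\tau_a});\ \tau_a\le k]+O(\epsilon(v_k)).\tag{3.4}$$

*Step 2: the law of the exit time.* Take $a=x-z$ with $0<z\le1$, and put $Y=\sigma^2\tau_a$. For $\psi=f$ or $\tilde f$ we claim that
$$E[\epsilon(v-Y);\,Y\le v]\le C\epsilon(v),\qquad E|\psi(v-Y)-\psi(v)|\le C\epsilon(v).\tag{3.5}$$
By Lemma 1(b), $E\min(Y,M)\le C\sqrt M$. If $v\le x^2$, the first claim is trivial and the second follows from $|\psi(v-Y)-\psi(v)|\le Cx^{-4}\min(Y,x^2)$. If $v>x^2$, Lemma 1(d) gives
$$E[\epsilon(v-Y);\,v/2<Y\le v]\le Cv^{-3/2}/x.$$
This proves the first claim. It also proves the second, because (3.2) implies
$$|\psi(v-Y)-\psi(v)|\le Cxv^{-5/2}\min(Y,v)+Cx\,\epsilon(v-Y)1\{v/2<Y\le v\}.$$

Now insert (3.3) in (3.4). By (3.5), the argument $v_k-Y$ of $f$ and $\tilde f$ may be replaced by $v_k$, also on the event $Y>v_k$. At an upward exit, $\tau_a$ equals $T(z)=\min\{j:S_j\ge z\}$. A downward exit has probability $O(1/x)$ by optional stopping. So, by (3.2), we may use the expression for an upward exit on that event too, at a cost of $O(\epsilon(v_k))$. The terms in $\kappa$ cancel, and
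$$Q_k(x-z)=2f(v_k)\,ES_{T(z)}+O(\epsilon(v_k)).\tag{3.6}$$

Let $\tau=\tau_0$. An upward exit at time $k$ lands at $x+r_k$. It requires $r_k<q$ and an upward step from $x-(q-r_k)$. Reverse the first $k-1$ steps and apply (3.6) to the walk $-S$. For that walk, Wald's identity for the weak descending ladder heights and the duality lemma show that the expectation in (3.6) equals
$$EH_-\sum_{j\ge0}P(T_+>j,\ S_j>-z).$$
For $z=q-r$ the sum is $P(H_+>r)/p$. Using (2.4), we conclude that
$$P(\tau=k,\ S_\tau\ge x)=\sigma^2f(v_k)\,\omega(r_k)+O(e_k\epsilon(v_k)),\tag{3.7}$$
where
$$\omega(r)=\frac{P(H_+>r)}{EH_+},\qquad e_k=p\,1\{r_k<q\}.$$
Note that $\sigma^2\omega(r_k)\le2e_k$. By Lemma 1(a), the sum of the $e_k$ with $v_k$ in any unit interval is at most 3.

*Step 3: telescoping.* Let $A_+=-E[W_{N-\tau}(S_\tau);\ \tau\le N,\ S_\tau\ge x]$. Splitting at $k=N/2$ shows that $x\sum_{k\le N}e_k\epsilon(v_k)\epsilon(\nu-v_k)\le C\epsilon(\nu)$. So (3.3) and (3.7) give
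$$A_+=\sigma^2\sum_kf(v_k)\,\omega(r_k)\big[2r_kf(\nu-v_k)+\tfrac23\kappa\tilde f(\nu-v_k)\big]+O(\epsilon(\nu)).\tag{3.8}$$

Write $(T,H)=(T_+,H_+)$. Since $H\equiv-Tp\pmod1$,
$$r_{k-T}=\{r_k-H\}=r_k-H+1\{H>r_k\}.$$
With $b(r)=\frac12(r^2-r)+Hr$, this yields the two identities
$$\begin{aligned}
1\{H>r_k\}-H&=r_{k-T}-r_k,\\
r_k1\{H>r_k\}-H(r_k-\tfrac12)-\tfrac12H^2&=b(r_{k-T})-b(r_k).
\end{aligned}\tag{3.9}$$
Let $F(v)=f(v)\psi(\nu-v)$ with $\psi=f$ or $\tilde f$. By (3.2), $\int|F|\le Cx\epsilon(\nu)$ and $\int|F'|\le C\epsilon(\nu)/x$. Hence $\sigma^2\sum_kF(v_k)=\int F+O(\epsilon(\nu))$, and
$$\sigma^2\sum_{k\in\mathbb Z}|F(v_{k+T})-F(v_k)|\le C\epsilon(\nu)\,x^{-1}\min(\sigma^2T,x^2).$$
By (2.6) the right side has expectation at most $Cq\epsilon(\nu)$, which is $O(\epsilon(\nu)EH)$.

Multiply (3.9) by $\sigma^2F(v_k)$, sum by parts over $k\in\mathbb Z$, take expectations and divide by $EH$. We find that in (3.8), with error $O(\epsilon(\nu))$, we may replace $\omega(r_k)$ by 1 and $r_k\omega(r_k)$ by $r_k-\frac12+EH^2/(2EH)$. By Lemma 3,
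$$A_+=A_0+\kappa\big(\tfrac13f*f+\tfrac23f*\tilde f\big)(\nu)+O(\epsilon(\nu)),$$
where
$$A_0=2\rho(p)(f*f)(\nu)+2\sigma^2\sum_kf(v_k)f(\nu-v_k)(r_k-\tfrac12).$$

*Step 4: symmetry.* Interchanging $p$ and $q$ changes the sign of $\kappa$ and turns $r_k$ into $r_{N-k}$. It leaves $A_0$ unchanged. Apply (3.4) with $a=0$ and $k=N$, noting from Step 1 that
$$W_N(0)=G_\nu(0)+\kappa\nu G_\nu'''(0)/6+O(\nu^{-3/2}).$$

In case B, $G_\nu'''(0)=0$, and downward exits contribute $A_+$ with $p$ and $q$ interchanged. So $Q_N(0)=G_\nu(0)+2A_0+O(\nu^{-3/2})$.

In case A, time reversal shows that $Q_N(0)$ is unchanged by the interchange. Averaging its two expansions gives $Q_N(0)=G_\nu(0)+A_0+O(\nu^{-3/2})$.

Finally, divide by (2.1). The quantity $\sqrt{2\pi\nu}\,G_\nu(0)$ is $L^+(t)$ in case A and $L(t)$ in case B. Since $f^+_x(\nu s)=f^+_t(s)/\nu$ and $f_x(\nu s)=f_t(s)/\nu$, the remaining terms are those stated. ∎

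## 4. A tail formula for $D^+_{m,n}$ with relative error

An absolute error of order $1/\nu$ says nothing about very small significance probabilities, and we now turn to these. Let $d=t/\sqrt\nu\in(0,1)$, so that $D^+_{m,n}\ge t$ means $\sup(\mathbb F_m-\mathbb G_n)\ge d$. By monotonicity there are unique $\lambda,\theta_+,\theta_->0$ with
$$\Lambda(\theta_+)=\Lambda(-\theta_-)=\lambda,\qquad\frac1d=1+\frac1{e^{\theta_+}-1}+\frac1{e^{\theta_-}-1}.\tag{4.1}$$
Define
$$\Delta=\theta_++\theta_-,\qquad p_\pm=\frac{pe^{\pm\theta_\pm}}{q+pe^{\pm\theta_\pm}},\qquad s^2=d\sum_\pm\frac{p_\pm(1-p_\pm)}{|p_\pm-p|^3},$$
$$\mu_+=(p_+-p)\exp\sum_{k\ge1}\frac{P(\mathrm{Bin}(k,p_+)\le kp)}k,\qquad\mu_-=(p-p_-)\exp\sum_{k\ge1}\frac{P(\mathrm{Bin}(k,p_-)>kp)}k.$$
All of these depend only on $p$ and $d$. Finally, let $(\pi_k)_{0<k<N}$ be the probability vector with
$$\pi_k\ \propto\ \frac1{k(N-k)}\binom k{\lceil x+kp\rceil}\binom{N-k}{m-\lceil x+kp\rceil}.$$

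**Theorem 2.** *For each $d_0<1$ there are constants $C$ and $\nu_0$ such that, whenever $\nu\ge\nu_0$ and $1\le t\le d_0\sqrt\nu$,*
$$P(D^+_{m,n}\ge t)=\frac{\exp(N\lambda-x\Delta)}{s\,\mu_+\mu_-\,(1-e^{-\Delta})\sum_k\pi_ke^{\Delta r_k}}\,(1+\varepsilon),\qquad|\varepsilon|\le\frac{Ct}\nu.$$

The exponential rate goes back to Abrahamson (1967). The use of two conjugate tilts follows Siegmund (1982), who obtained exact asymptotics for the one-sample statistic.

The theorem also covers the two-sided tail. Write $P^+=P(D^+_{m,n}\ge t)$. The FKG inequality (Fortuin, Kasteleyn and Ginibre (1971)) for the uniform law on lattice paths shows that the upper and lower crossings are negatively correlated. So $2P^+-(P^+)^2\le P(D_{m,n}\ge t)\le2P^+$.

**Proof.** Constants may now depend on $d_0$. Let $P_\pm$ be the law under which the upward step has probability $p_\pm$. By Wald's identity and Spitzer's formula for a mean ladder epoch (Feller (1971), XII.7), $\mu_\pm=E_\pm H_\pm$.

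*Step 1: a contour.* Let $\theta(w)$ be the increasing solution of $\ell(\theta)=w^2/2$. Put
$$\theta_\pm(w)=\pm\theta(\pm w),\qquad\Delta(w)=\theta_+(w)+\theta_-(w),\qquad\lambda(w)=\sigma^2w^2/2,$$
$$\mu_\pm(w)=E\big[H_\pm e^{\theta_\pm(w)H_\pm-\lambda(w)T_\pm}\big],\qquad\phi(w)=N\lambda(w)-x\Delta(w).$$
The parameters of the theorem are the values of these functions at one point $w_0>0$. Symbols without an argument refer to that point.

Since $\ell(\theta)\le e^{|\theta|}$, (4.1) and $d\le d_0$ imply that $w_0$ is bounded. By (2.2) and compactness of $0\le p\le1$, the function $\theta(w)$ is analytic and bounded in a complex neighbourhood of $[-w_0,w_0]$ of width $c$, with $\theta'\asymp1$ on the interval. Hence $w_0\asymp\theta_\pm\asymp d$. Differentiation gives $\ell'\theta'=w$ and $\theta'-w\theta''=\ell''\theta'^3\asymp1$. With (4.1), it follows that
$$\phi'(w_0)=0,\qquad\phi''(w_0)=\nu(\sigma^2w_0s)^2\asymp\nu.$$
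Put $Z=(2\pi\nu s^2)^{-1/2}$, so that $Z\asymp\sigma^2w_0\nu^{-1/2}$. We call a term *negligible* if it is $O(\sigma^2\nu e^{-c\sqrt\nu})$. Such a term is $O(Z\nu^{-1/2})$.

Let $\Gamma$ be the arc $|w-w_0|\le\delta$ of the hyperbola $w=(w_0^2+2i\omega)^{1/2}$, $\omega\in\mathbb R$, where $\delta$ is a small constant. Write
$$\zeta_\pm=\theta_\pm(w)-\theta_\pm,\qquad z=\sqrt\nu\,|w-w_0|.$$
For $w=a+ib$ on the hyperbola we have $b^2=a^2-w_0^2$. Hence $|w-w_0|^2=2a(a-w_0)$ and $\operatorname{Re}(w-w_0)^2=-2w_0(a-w_0)$. On $\Gamma$, Taylor's formula gives
$$\operatorname{Re}\zeta_\pm=(a-w_0)\big[\theta_\pm'(w_0)-w_0\theta_\pm''(w_0)+O(\delta)\big]\ge c(a-w_0).$$
Since $t\ge1$, we have $x(a-w_0)\ge ctz^2/(t+z)\ge c\min(z,z^2)$. Therefore, on $\Gamma$,
$$|e^{-x\zeta_\pm}|+|e^{\phi(w)-\phi(w_0)}|+|e^{\phi''(w_0)(w-w_0)^2/2}|\le Ce^{-cz}.\tag{4.2}$$
The bound on the last term holds on the whole hyperbola. Note also that $i\,d\omega=w\,dw$ and $w_0\le|w|\le Cw_0(1+z)$.

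Suppose that $\psi(w)=\psi_0+\psi_1(w-w_0)+O(|w||w-w_0|)$ on $\Gamma$, with $\psi_0$ and $\psi_1$ bounded. Then
$$\frac1{2\pi i}\int_\Gamma e^{\phi(w)-\phi(w_0)}\psi(w)\,dw=\frac{\psi_0+O(t/\nu)}{\sqrt{2\pi\phi''(w_0)}}.\tag{4.3}$$
Indeed, the cubic remainder of $\phi$ is $O(x|w-w_0|^3)=O(z^3t/\nu)$, and the remainder of $\psi$ is $O(z(1+z)t/\nu)$. By (4.2) both may be dropped. The remaining Gaussian integral may be extended to the whole hyperbola and moved to the line $\operatorname{Re}w=w_0$. There the linear term integrates to zero.

*Step 2: an exact formula for the renewal measures.* By (2.5), $\theta_\pm\mu_\pm\ge1-Ee^{-\lambda T_\pm}$. So (2.4) gives $\mu_+\mu_-\ge c\sigma^2$. As $\mu_+\le q$ and $\mu_-\le p$, we obtain $\mu_+\asymp q$ and $\mu_-\asymp p$.

Let $F_\pm$ be the law of $(T_\pm,H_\pm)$ under $P_\pm$, and let $U_\pm=\sum_{i\ge0}F_\pm^{*i}$. Put
$$J_\pm(k,y)=\frac yk\,P_\pm(\pm S_k=y)\quad(k\ge1,\ y>0),\qquad J_\pm=0\ \text{ otherwise}.$$
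We argue for the sign $+$. For the other sign, replace $S$ by $-S$ and $q$ by $p$.

Let $B(j,h)=hF_+(j,h)/q$. Identity (2.3) says that $B*U_+=J_+/q$. Combining this with the renewal equation gives
$$U_+=\delta_0+J_+/q+(F_+-B)*U_+,$$
where $\delta_0$ is the unit mass at the origin. The measure $F_+-B$ is nonnegative and has mass $1-\mu_+/q\le1-c$. So
$$U_+=K_++K_+*J_+/q,\qquad K_+=\sum_{i\ge0}(F_+-B)^{*i}.\tag{4.4}$$
Since $H_+\le1$, there is a constant $\gamma\in(0,\frac12]$ with $\sum_{j,h}e^{\gamma h}K_+(j,h)\le C$. Choose $\delta$ so small that $|\zeta_\pm|\le\gamma$ and $|\omega|\le1$ on $\Gamma$. By analytic continuation (2.5) holds on $\Gamma$, whence
$$\sum_{j,h}e^{\zeta_+h-i\omega v_j}K_+(j,h)=q/\mu_+(w).\tag{4.5}$$
In particular the ratios $\eta_\pm(w)=\mu_\pm/\mu_\pm(w)$ are bounded on $\Gamma$.

*Step 3: integral representations.* For $k\in\mathbb Z$ and real $y$ define
$$\tilde J_\pm(k,y)=\frac{\sigma^2}{2\pi}\int_\Gamma e^{i\omega v_k-y\zeta_\pm}\,d\omega,\qquad V_\pm(k,y)=\frac{\sigma^2}{2\pi}\int_\Gamma e^{i\omega v_k-y\zeta_\pm}\,\eta_\pm\,d\omega.$$
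By (4.5), $V_+=(\mu_+/q)K_+*\tilde J_+$. Let $\gamma_0\in[c,\gamma]$ be the value of $\operatorname{Re}\zeta_+$ at the two ends of $\Gamma$.

Let $M(\theta)=pe^{q\theta}+qe^{-p\theta}$. For $k\ge1$ and $0<y\in\mathbb Z-kp$, Fourier inversion and an integration by parts give
$$J_+(k,y)=\frac{e^{\theta_+y-k\lambda}}{2\pi i}\int M'(\theta)M(\theta)^{k-1}e^{-\theta y}\,d\theta.$$
The integrand is entire with period $2\pi i$, and the integral is over one period. Take as the path the arc $\theta(\Gamma)$, continued vertically to $\operatorname{Im}\theta=\pm\pi$. The arc contributes $\tilde J_+(k,y)$. On the vertical pieces $|M'|\le C\sigma^2$, and $|M|\le e^\lambda$ because $|M|$ decreases with $|\operatorname{Im}\theta|$. These pieces contribute $O(\sigma^2e^{-\gamma_0y})$.

For $k\le0$, write $\tilde J_+$ as the same integral over the arc. Move it to the vertical chord joining the ends of the arc, whose imaginary parts are $\pm b_0$ with $b_0\asymp\delta$. At height $b$ on the chord, $\operatorname{Re}\Lambda-\lambda\ge c\sigma^2(b_0^2-b^2)$. This bounds $\tilde J_+$, and convolution with $K_+$ then bounds $V_+$:
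$$|\tilde J_+(k,y)|+|V_+(k,y)|\le\frac{C\sigma^2e^{-\gamma_0y}}{1+|v_k|}\qquad(k\le0,\ y\in\mathbb R).\tag{4.6}$$
For $y\le0$ we have the trivial bound $|\tilde J_+|\le C\sigma^2e^{\gamma|y|}$.

Together these estimates show that $|J_+-\tilde J_+|(k-j,y-h)\le C\sigma^2e^{-\gamma_0y+\gamma h}$ whenever $0<y\in\mathbb Z-kp$ and $K_+(j,h)>0$. By (4.4), for either sign and $0<y\in\mathbb Z\mp kp$,
$$\mu_\pm U_\pm=V_\pm+\mu_\pm K_\pm+O(\sigma^2e^{-cy}),\qquad|V_\pm|\le C\sigma^2.\tag{4.7}$$

*Step 4: the amplitude.* On $\Gamma$, (2.6) gives
$$E|e^{-\lambda(w)T_\pm}-e^{-\lambda T_\pm}|\le|\omega|\,E\min\big(\sigma^2T_\pm,\,w_0^{-2},\,2/|\omega|\big)\le C|\omega|/|w|\le C|w-w_0|.$$
Recall that $H_+\le q$, $H_-\le p$, $|\mu_+(w)|\ge cq$ and $|\mu_-(w)|\ge cp$. It follows that $\eta_\pm=1+O(|w-w_0|)$. For the same reason the functions
$$b_\pm(w)=\frac1{\mu_\pm(w)}E\Big[e^{-\lambda(w)T_\pm}\int_0^{H_\pm}he^{\theta_\pm(w)h}\,dh\Big]$$
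are bounded and satisfy $b_\pm(w)=b_\pm(w_0)+O(|w-w_0|)$.

By (2.5), $1-Ee^{-\lambda T_\pm}=\theta_\pm\mu_\pm(1-\theta_\pm b_\pm)$, with all functions evaluated at $w$. With the same convention, (2.4) gives
$$A(w):=\frac{\sigma^2w}{\Delta\,\mu_+\mu_-}=\frac{\sigma^2w\,\theta_+\theta_-}{\Delta\,(1-e^{-\lambda})}\,(1-\theta_+b_+)(1-\theta_-b_-).$$
Freezing $b_\pm$ at $w_0$ changes the right side by $O(|w||w-w_0|)$. The frozen expression is analytic and bounded in a disc of fixed radius about $w_0$. Hence (4.3) applies to $\psi=A$. Also $A(w_0)\asymp1$.

*Step 5: summation.* Decompose the path at the first time $k$ at which it attains its maximum $y$. Use the duality lemma on the second piece, and change measure to $P_+$ on the first piece and to $P_-$ on the second. This gives
$$P\Big(\max_{k\le N}S_k\ge x,\ S_N=0\Big)=\frac{e^{N\lambda-x\Delta}}{\mu_+\mu_-}\,\Sigma,\tag{4.8}$$
$$\Sigma=\sum_{0<k<N}\ \sum_{y\in x+r_k+\mathbb N_0}e^{-\Delta(y-x)}\,\mu_+U_+(k,y)\,\mu_-U_-(N-k,y).$$
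We have $x\ge\sqrt\nu$ and $\mu_+\mu_-\le\sigma^2$, and the mass of $K_\pm$ on $\{y\ge x\}$ is $O(e^{-\gamma x})$. So by (4.7), replacing $\mu_\pm U_\pm$ by $V_\pm$ causes a negligible error.

Inside the resulting double integral the sum over $y$ is geometric. Let $D=\Delta+\zeta_++\zeta_-$, where $\zeta_+$ and $\zeta_-$ belong to the two integration variables. The sum produces the factor
$$\frac{e^{-Dr_k}}{1-e^{-D}}=:\frac1D+\beta(D,r_k).$$
Let $\Sigma_1$ and $\Sigma_2$ be the contributions of these two terms.

The first is
$$\Sigma_1=\int_x^\infty e^{-\Delta(y-x)}\sum_{0<k<N}V_+(k,y)V_-(N-k,y)\,dy.$$
By Parseval's identity, $V_\pm(\cdot,y)$ has $\ell^2(\mathbb Z)$ norm $O(\sigma)$. By (4.6) its restriction to $k\le0$ has norm $O(\sigma e^{-cy})$. So the sum may be extended to all $k\in\mathbb Z$ with negligible error. Parseval's identity and (4.3) then give, up to a negligible term,
$$\Sigma_1=\frac{\mu_+\mu_-}{2\pi i}\int_\Gamma e^{\phi(w)-\phi(w_0)}A(w)\,dw=\frac Z\Delta\,\big(1+O(t/\nu)\big).$$

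To treat $\Sigma_2$, write
$$[\psi_+,\psi_-]_k=\frac{\sigma^4}{4\pi^2}\int_\Gamma e^{i\omega v_k-x\zeta_+}\psi_+\,d\omega\int_\Gamma e^{i\omega v_{N-k}-x\zeta_-}\psi_-\,d\omega.$$
Suppose that $|\psi_\pm|\le1$ and that one of the two is bounded by $|w-w_0|$. Then the Cauchy–Schwarz inequality, Parseval's identity and (4.2) give
$$\sum_k|[\psi_+,\psi_-]_k|\le C\sigma^2w_0/\nu\le CZ\nu^{-1/2}.\tag{4.9}$$
The function $\beta(D,r)$ is analytic and bounded on $|D-\Delta|\le2$, uniformly in $r\in[0,1]$. It is therefore a power series in $\zeta_+$ and $\zeta_-$ with bounded coefficients. Recall that $|\zeta_\pm|\le\min(\frac12,C|w-w_0|)$ and $\eta_\pm=1+O(|w-w_0|)$. Applying (4.9) term by term, we get
$$\Sigma_2=\sum_{0<k<N}\beta(\Delta,r_k)\,[1,1]_k+O(Z\nu^{-1/2}).$$

Put $a_k=J_+(k,x+r_k)J_-(N-k,x+r_k)$. By Step 3, $a_k$ equals $[e^{-r_k\zeta_+},e^{-r_k\zeta_-}]_k$ up to errors of negligible sum. Expanding the exponentials and using (4.9) again,
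$$\sum_{0<k<N}|a_k-[1,1]_k|\le CZ\nu^{-1/2}.$$
The argument used for $\Sigma_1$, now with $\psi(w)=w$ in (4.3), gives $\sum_{0<k<N}[1,1]_k=Z(1+O(\nu^{-1/2}))$. Since $\Delta\nu^{-1/2}\asymp t/\nu$ and $1+\Delta\beta(\Delta,r)\asymp1$, we arrive at
$$\Sigma=\frac Z{1-e^{-\Delta}}\cdot\frac{\sum_ka_ke^{-\Delta r_k}}{\sum_ka_k}\,\big(1+O(t/\nu)\big).$$

Finally, $a_k$ is proportional to $(x+r_k)^2\pi_ke^{\Delta r_k}$. Because $e^{-\Delta r_k}=1+O(\Delta)$, dropping the factor $(x+r_k)^2$ changes the ratio of sums by a factor $1+O(\Delta/x)=1+O(1/\nu)$. Insert the result in (4.8) and divide by (2.1). ∎

## 5. Some comparisons and consequences

### 5.1. Comparisons: Hodges' approximation

To first order, (1.1) replaces $\rho+\Omega^+$ by $(1+q)/6$. The next theorem compares this value with $\rho$.

**Theorem 3.**

(a) *For $q\le p$ we have $1/8\le\rho(p)\le(1+q)/6$, with equality on the right if and only if $p/q$ is an integer. If also $p=a/b$ in lowest terms, then $\rho(p)\ge1/(2b)+(p-q)/6$.*

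(b) *The function $\rho$ is continuous on $(0,1)$. For every $a/b\in(0,1)$ in lowest terms,*
$$\rho\Big(\frac ab\Big)-\rho\Big(\frac ab+y\Big)\sim\frac{\zeta(3/2)}{\sqrt{2\pi^3ab(b-a)}}\,\sqrt{|y|}\qquad(y\to0),$$
*where $\zeta$ is the Riemann zeta function.*

**Proof.** (a) Apply Lemma 3 with $q/2\le EH_+\le EH_+^2/EH_+\le q$. In the rational case use $H_+\ge1/b$. If $p/q$ is an integer, the walk lives on $q\mathbb Z$ and $H_+\equiv q$. Otherwise one downward step followed by upward steps gives $H_+<q$.

(b) Continuity follows from Lemma 3, since $c_k=ES_k^+/k$ is continuous in $p$. Away from multiples of $1/k$ we have $c_k'/c_k=(q-\{kp\})/(pq)$. By (2.7), the derivative of the $k$th term of (1.3) is therefore
$$\frac{\{kp\}-\frac12}{\sigma\sqrt{2\pi k}}+O(k^{-3/2}),$$
locally uniformly in $p$. Let $B_2(r)=r^2-r+\frac16$ and $\Phi(y)=\sum_{k\ge1}k^{-3/2}\cos2\pi ky$. It follows that $\rho$ differs by a locally Lipschitz function from
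$$\frac1{2\sigma\sqrt{2\pi}}\sum_{k\ge1}\frac{B_2(\{kp\})}{k^{3/2}}=\frac1{2\sigma\sqrt{2\pi}}\sum_{j\ge1}\frac{\Phi(jp)}{\pi^2j^2}.$$
The function $\Phi$ is Hölder continuous of order $\frac12$ and smooth off $\mathbb Z$, and $\Phi(0)-\Phi(y)\sim2\pi\sqrt{|y|}$ as $y\to0$. Divide the increment of the last series at $a/b$ by $\sqrt{|y|}$. By dominated convergence only the multiples $j$ of $b$ contribute to the limit, which is $-(2/\pi)b^{-3/2}\zeta(3/2)$. Since $\sigma=\sqrt{a(b-a)}/b$, the claim follows. ∎

We next determine when the oscillating term is present.

**Theorem 4.** *Let $(m,n)$ run through a sequence with $\nu\to\infty$, and let $t$ vary in a compact subset of $(0,\infty)$.*

(a) *If no line of rational slope contains infinitely many of the pairs, then $\Omega_{m,n}(t)\to0$.*

(b) *If all pairs satisfy $bm=aN+e$, with fixed coprime integers $0<a<b$ and a fixed integer $e$, then*
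$$\Omega_{m,n}(t)=\frac1b\int_0^1h_t(s)\big(\{-bx-es\}-\tfrac12\big)\,ds+O(1/N).$$

*The same statements hold for $\Omega^+_{m,n}$ with $h_t^+$. Every sequence has a subsequence of type (a) or (b).*

**Proof.** The Weyl sum $N^{-1}\sum_{k=1}^N\exp(2\pi ik(j+lm)/N)$ vanishes unless $N$ divides $j+lm$. Suppose this divisibility occurs infinitely often for some fixed $(j,l)\ne(0,0)$. The quotient is bounded, so it is constant along a subsequence. Because $m,n\to\infty$, that subsequence is of type (b).

Otherwise the points $(k/N,kp)$ become equidistributed on the torus. Passing to subsequences along which $t$ and $x\bmod1$ converge, we obtain (a).

For (b), write $kp=ka/b+ek/(bN)$ and split the sum according to $k\bmod b$. Each part is a Riemann sum of a function of bounded variation. Now use the identity $\sum_{j=0}^{b-1}(\{y+j/b\}-\frac12)=\{by\}-\frac12$. ∎

In particular, if $m/n$ tends to an irrational number, then (1.1) underestimates the significance probability by an amount of exact order $\nu^{-1/2}$. No differentiable function of $p$ can take the place of $(1+q)/6$ and be correct along all sequences of type (a).

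### 5.2. Comparisons: equal and unequal sample sizes

Let $m/n$ be a fixed integer and let $t$ be an attainable value of the statistic in a fixed compact subset of $(0,\infty)$. Theorems 3 and 4 give $\rho+\Omega=(p-q)/6+O(1/N)$, and likewise for $\Omega^+$. For $m=n$ the term of order $\nu^{-1/2}$ therefore vanishes. In that case Stirling's formula gives, for $t=a/\sqrt{2n}$,
$$P(D^+_{n,n}\ge t)=\binom{2n}{n+a}\Big/\binom{2n}n=e^{-2t^2}\Big(1+\frac{t^2-\frac23t^4}n+O(n^{-2})\Big).$$
So the remainder in Theorem 1 cannot be improved. The excess found by Greene and Wellner for $t<1$ comes from this term of order $1/n$. Every other large pair of sample sizes behaves differently.

**Corollary.** *For $0<t_0<t_1$ there are $c>0$ and $\nu_0$ such that, whenever $m\ne n$, $\nu\ge\nu_0$ and $t_0\le t\le t_1$,*
$$P(D^+_{m,n}\ge t)\le e^{-2t^2}-\frac c{\sqrt\nu},\qquad P(D_{m,n}\ge t)\le1-L(t)-\frac c{\sqrt\nu}.$$

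**Proof.** By symmetry assume that $m>n$. By Theorem 1 it suffices to show that $\liminf(\rho+\Omega)>0$ along sequences of each type in Theorem 4. The argument for $\Omega^+$ is the same.

For type (a), the lower limit is at least $1/8$. For type (b), we have $\Omega\ge-1/(2b)+o(1)$ and $\rho(p)\to\rho(a/b)$. So by Theorem 3(a) the lower limit is at least $(2a/b-1)/6$, which is positive unless $a/b=1/2$.

In that last case $e=m-n\ne0$ and $\rho(1/2)=1/4$, so
$$\rho+\Omega=\frac12\int_0^1h_t(s)\{-2x-es\}\,ds+o(1).$$
Because $e\ne0$, the integral is a positive continuous function of $(t,x\bmod1)$ on a compact set. ∎

Thus, for large samples and fixed levels, the tests based on Smirnov's limit laws are conservative by a margin of order $\nu^{-1/2}$ whenever $m\ne n$. We have not computed the constants in Theorems 1 and 2, so these results do not by themselves decide any inequality for a particular small pair $(m,n)$.
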